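# Lipschitz least squares estimates can attain their worst rate of convergence on pure noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the least squares regression estimate over the bounded functions on $[0,1]^d$, $d\ge 3$, with Lipschitz constant at most $M$. For $M\ge1$ its $L_2$ error is at most of order $Mn^{-1/d}$ plus an approximation error. We show that this bound can be attained when there is no signal at all. We construct one distribution in which the response is independent of the predictor and, with probability tending to one, the error is at least a constant times $Mn^{-1/d}/(\log n)^3$, simultaneously for all $1\le M\le n^{1/d}$. The noise is skewed, and it can be chosen bounded or as a mixture of two normal distributions. The design density oscillates rapidly but is bounded away from zero and infinity. If it may depend on $n$ and $M$, the logarithm disappears.

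As a consequence we find the exact worst-case rate under the best possible choice of $M$. For regression functions which are Hölder continuous with exponent $p\le1$, with the worst case taken also over the design and the noise, this rate is $n^{-2p/((1+p)d)}$. No data-dependent choice of $M$ improves it.

**Key words:** Nonparametric regression, least squares, Lipschitz approximation, lower bound, skewed noise, rate of convergence.

**AMS Classification:** 62G08, 62G20, 60D05.

# 1 Introduction

This paper is concerned with the accuracy of regression estimates obtained by least squares over a class of Lipschitz continuous functions. Beliakov and Kohler (2005) treat the bound $M$ on the Lipschitz constant as a parameter, which may grow with the sample size $n$ or be selected from the data. For Hölder continuous regression functions in dimension $d\ge3$ and a particular sequence $M_n$, they bound the $L_2$ error by $M_nn^{-1/d}$ times a logarithmic factor. This is slower than the minimax rate of Stone (1982).

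The term $M_nn^{-1/d}$ measures the largest correlation between the noise and any function in the class, and one might hope to improve it in two ways. The estimate could be more accurate when the regression function lies well inside the class. Or a different choice of $M_n$ could be better, for instance a larger one which moves the regression function towards the center of the class.

It has been known since Birgé and Massart (1993) that least squares over a large class can be suboptimal. Kur et al. (2024) prove this for convex regression. For Lipschitz regression with fixed $M$ and $d\ge3$, Peng (2026) obtains the worst-case rate $n^{-1/(2d)}$ in the supremum norm. The work closest to ours is Wang (2026), who shows that for fixed $M$ and normal errors the worst-case $L_2$ error has order $n^{-1/d}$. Both lower bounds use triangular waves whose slope is comparable to $M$, so they do not cover the two situations above.

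At the center of the class the known results point in the opposite direction. Kur, Putterman and Rakhlin (2023) show under general conditions that suboptimality of least squares must be due to bias. Theorem 4 in Wang (2026) bounds the variance of the Lipschitz estimate (without a bound on the supremum norm) by a constant times $n^{-2/(d+2)}$, for fixed $M$, normal errors and any design density bounded away from zero. If the regression function is zero, the bias vanishes by symmetry, and the error is of at most minimax order.

In this paper we show that this conclusion fails, by the largest possible margin, for suitable skewed errors. We construct independent random variables $X$ and $Y$ for which the error has order $Mn^{-1/d}$, up to a logarithmic factor, for all $1\le M\le n^{1/d}$ at once. The law of $Y$ can be arbitrarily close to a normal law in total variation. It can also be bounded, so the effect differs from the slow rates caused by heavy tails in Han and Wellner (2019).

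It follows that the power of $n$ in Theorem 2 of Beliakov and Kohler (2005) is exact for every Hölder exponent $p$ and every $d\ge3$. It also follows that the best choice of $M$ yields the worst-case rate $n^{-2p/((1+p)d)}$ and no more. For $p=1$ this is $n^{-1/d}$, so in the worst case tuning gains nothing.

Section 2 states the results. Section 3 describes the construction, and Section 4 contains the proofs.

# 2 Definition of the estimate and main results

Throughout, $d\ge3$ and $L>0$ are fixed. Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed with values in $[0,1]^d\times\mathbb R$. Write $\mu$ for the distribution of $X$ and $m(x)=\mathbf E\{Y|X=x\}$.

By $Lip(M)$ we denote the functions with Lipschitz constant at most $M$ in the Euclidean norm. Their domain will be clear from the context, and they can always be extended to $\mathbb R^d$ (McShane (1934)). Let $\mathcal F_M$ consist of all $f\in Lip(M)$ on $[0,1]^d$ with $\|f\|_\infty\le L$.

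All minimizers of $\sum_{i=1}^n|f(X_i)-Y_i|^2$ over $\mathcal F_M$ have the same values $\hat Y_i$ at the points $X_i$. The estimate of Beliakov and Kohler (2005) is

$$m_{n,M}(x)=\frac12\min_i\big(\hat Y_i+M\|x-X_i\|\big)+\frac12\max_i\big(\hat Y_i-M\|x-X_i\|\big).\tag{1}$$

By their Propositions 1 and 2 it belongs to $\mathcal F_M$ and is one of the minimizers. Its $L_2$ error is

$$\mathcal E_n(M)=\int|m_{n,M}(x)-m(x)|^2\mu(dx).$$

We call $m$ $(p,H)$-smooth if $|m(x)-m(z)|\le H\|x-z\|^p$ for all $x,z$, where $0<p\le1$ and $H>0$. The following upper bound is standard and is recorded for comparison.

**Proposition 1** *Assume $\|m\|_\infty\le L$ and $\mathbf EY^2\le\sigma_0^2$. Then for all $M>0$*

$$\mathbf E\,\mathcal E_n(M)\le c\,\big(Mn^{-1/d}+n^{-1/2}\big)+\inf_{f\in\mathcal F_M}\int|f-m|^2d\mu,$$

*where $c$ depends only on $d$, $L$ and $\sigma_0$. If $m$ is $(p,H)$-smooth, the infimum is at most $H^{2/(1-p)}M^{-2p/(1-p)}$ for $p<1$, and it is zero for $p=1$ and $M\ge H$.*

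For the lower bounds fix any symmetric random variable $Z$ with $0<\mathbf EZ^2<\infty$. Our noise is

$$\xi=Z+b\,(B-\epsilon),\tag{2}$$

where $b>0$, and $B$ is independent of $Z$ with $\mathbf P\{B=1\}=\epsilon=1-\mathbf P\{B=0\}$. If $Z$ is a random sign, $\xi$ is bounded. If $Z$ is normal, $\xi$ is a mixture of two normal distributions. In both cases $\xi$ satisfies the sub-Gaussian condition of Beliakov and Kohler (2005). We consider the model

$$Y=m(X)+\xi,\qquad \xi\text{ independent of }X,\qquad \|m\|_\infty\le L,\qquad m=0\text{ on }[0,1/2]^d.\tag{3}$$

The main case is $m\equiv0$, in which $X$ and $Y$ are independent.

**Theorem 1** *For every $\epsilon_0>0$ there exist $\epsilon\in(0,\epsilon_0)$, $b>0$, $c_1>0$ and a density $\rho$ on $[0,1]^d$, bounded away from zero and infinity, with the following property. If $X$ has density $\rho$ and (2) and (3) hold, then for every $M_0>0$*

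$$\mathbf P\left\{\mathcal E_n(M)\ge c_1\frac{\min\{1,Mn^{-1/d}\}}{(\log n)^3}\ \text{ for all }M\ge M_0\right\}\to1\qquad(n\to\infty).$$

The distribution in Theorem 1 depends neither on $n$ nor on $M$. The next theorem removes the logarithm by letting the density vary.

**Theorem 2** *Let $\xi$ be the noise constructed for Theorem 1. There are constants $c_2,c_3,c_4>0$ with the following property. For every sequence $M_n\le n^{1/d}$ which is bounded away from zero there are densities $\rho_n$ on $[0,1]^d$ with $c_2\le\rho_n\le c_3$ such that, if the sample of size $n$ has design density $\rho_n$ and (3) holds,*

$$\mathbf P\left\{\mathcal E_n(M)\ge c_4M_nn^{-1/d}\ \text{ for all }M\ge M_n\right\}\to1\qquad(n\to\infty).$$

For $m\equiv0$ and $M=M_n$ this matches Proposition 1 up to a constant factor. Theorem 2 in Beliakov and Kohler (2005) uses $M_n$ of order $n^{(1-p)/(2p+d)}$. Then $M_nn^{-1/d}$ has order

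$$n^{-\frac{2p}{2p+d}\cdot\frac{d+2}{2d}},$$

and the approximation error is of smaller order. Hence for $d\ge3$ the factor $(\log n)^{3/d}$ in their bound can be dropped from the order of the error, and nothing more can be gained for their $M_n$.

Our last theorem shows what other choices of $M$ can achieve.

**Theorem 3** *Let $0<p\le1$, $H>0$ and $r_n=n^{-2p/((1+p)d)}$.*

*a) Set $M_n=Hn^{(1-p)/((1+p)d)}$. Then $\mathbf E\,\mathcal E_n(M_n)\le c_5r_n$ for all distributions with $X\in[0,1]^d$, $\mathbf EY^2\le\sigma_0^2$, $\|m\|_\infty\le L$ and $(p,H)$-smooth $m$. Here $c_5$ depends only on $d,L,p,H$ and $\sigma_0$.*

*b) Let $\xi$ be the noise constructed for Theorem 1. There are a $(p,H)$-smooth function $m$ as in (3), densities $c_2\le\rho_n\le c_3$ and $c_6>0$ such that, in model (3) with design density $\rho_n$,*

$$\mathbf P\Big\{\inf_{M>0}\mathcal E_n(M)\ge c_6r_n\Big\}\to1\qquad(n\to\infty).$$

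*For the fixed density $\rho$ of Theorem 1 the same holds with $r_n/(\log n)^3$ in place of $r_n$. If $p=1$, then $m$ can be any nonconstant $(1,H)$-smooth function as in (3), with $c_6$ depending on $m$.*

The rate $r_n$ is faster than that of Beliakov and Kohler (2005) for $p<1$ and has the same exponent for $p=1$. Since $(1+p)d>2p+d$, it is slower than the minimax rate $n^{-2p/(2p+d)}$ for all $p$ and all $d\ge3$. The infimum in b) is inside the probability. So the bound covers cross-validation, and it covers sample splitting if $n$ is read as the size of the learning sample.

**Remark 1.** Formula (1) and the finiteness of the bound on $\|f\|_\infty$ enter the proofs of the lower bounds only for $M>n^{1/d}$. For $M\le n^{1/d}$ these bounds hold for every minimizer, also when the bound on the supremum norm is enlarged or removed. For fixed $M$ and $m\equiv0$, the same estimate and the same density $\rho$ therefore give an error of order at most $n^{-2/(d+2)}$ under normal noise, by Wang (2026), and at least $n^{-1/d}/(\log n)^3$ under the contaminated normal noise (2).

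**Remark 2.** The noise and the density are constructed together. The bounds on the density and all constants depend on $\epsilon_0$, and we have not tried to make them reasonable in size. We make no claim about smooth densities or about a skewed noise distribution given in advance.

# 3 Construction of the distribution

The estimate tends to follow the Lipschitz function which is most strongly correlated with the noise. We build a small cell in which this function prefers to rise from left to right. We then arrange such cells so that the rises add up to a wave which is absent from the regression function. The first coordinate of $x$ is denoted by $x^{(1)}$, and $e_1$ is the first unit vector.

## 3.1 A single cell

For a finite collection $\omega$ of pairs $(x,y)\in[0,1]^d\times\mathbb R$ put

$$\omega(f)=\sum_{(x,y)\in\omega}y\,(f(x)-f(0)).$$

Given $\gamma>0$, define

$$\begin{aligned}
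U(\omega)&=\max\{\omega(f)-\gamma\,(f(e_1)-f(0)):f\in Lip(1)\},\\
V(\omega)&=\max\{\omega(f):f\in Lip(1),\ f(x)=x^{(1)}/8\text{ on the boundary of }[0,1]^d\}.
\end{aligned}$$

Thus $U$ bounds what any function can gain from the cell, apart from a term which telescopes along a row of cells. The value $V$ is attained by a rising function which can be glued to its neighbors. Comparisons between cell problems with different boundary conditions are familiar from random matching, see Barthe and Bordenave (2013).

**Proposition 2** *For all $C,\epsilon_0>0$ there exist $\epsilon\in(0,\epsilon_0)$, $b,\gamma,\lambda>0$ and a density $\pi$ on $[0,1]^d$, bounded away from zero and infinity, such that a Poisson process $\omega$ with intensity measure $\lambda\pi(x)\,dx\,\mathbf P_\xi(dy)$ satisfies*

$$\mathbf EV(\omega)-\mathbf EU(\omega)>C\sqrt{\lambda\,\mathbf E\xi^2}.\tag{4}$$

We describe the cell after enlarging it to $[0,\ell]^d$, where $\ell=4R+3$ and $R$ is a large integer. It contains the *plates*

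$$P_j=[4j+1,4j+2]\times[1,\ell-1]^{d-1}\qquad(j=0,\dots,R)$$

with vertices $v_j=(4j+1,1,\dots,1)$. The gaps between the plates contain $R^d$ *pairs of sites*

$$a=(4j+3,z),\quad a'=(4j+4,z)\qquad\big(0\le j<R,\ z\in\{4,8,\dots,4R\}^{d-1}\big).$$

Each pair joins two neighboring plates by three steps of length one.

For large parameters $A$ and $N$ set

$$\epsilon=N^{-7/6},\qquad s=AN^{1/d-1},\qquad b=1/s.$$

The design in the cell is the superposition of the following independent Poisson processes:

- one with intensity $1$ on $[0,\ell]^d$;
- one with intensity $N$ on each plate;
- for each pair, one with total mass $1/(2\epsilon)$ and one with total mass $1/(4\epsilon)$, spread uniformly over the balls of radius $1/N$ around $a$ and $a'$, respectively.

Each point carries an independent copy of $s\xi=sZ+B-\epsilon$.

On the plates only the symmetric part $sZ$ matters. It forces every nearly optimal function to be almost constant on each plate. At the sites only the skewed part $B-\epsilon$ matters. Because $a$ and $a'$ have different masses, it rewards an increase from one plate to the next.

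## 3.2 Alternating cells

From now on $\xi,\gamma,\lambda,\pi$ are given by Proposition 2 with $C=2^{d/2}c_0$, where $c_0$ is the constant of Lemma 1 below.

Let $K$ and $T$ be positive integers such that $K$ divides $T$. For $k\in\{0,\dots,T-1\}^d$ put $\iota_k=(-1)^{\lfloor k^{(1)}/K\rfloor}$. Define an isometry $\Theta_k$ from $[0,1]^d$ onto the cell $k+[0,1]^d$ by

$$\Theta_k(x)=\begin{cases}k+x&\text{if }\iota_k=1,\\ k+(1-x^{(1)},x^{(2)},\dots,x^{(d)})&\text{if }\iota_k=-1.\end{cases}$$

Define $\pi_{T,K}$ almost everywhere on $[0,T]^d$ by $\pi_{T,K}(\Theta_k(x))=\pi(x)$. So the orientation of the cells is reversed after every $K$ layers.

**Proposition 3** *There are constants $\eta\in(0,\lambda)$ and $c_7>0$ with the following property. Assume $K\le\eta T$ and $|n'/T^d-\lambda|\le\eta$. Let $X_1,\dots,X_{n'}$ have density $T^{-d}\pi_{T,K}$, let $\xi_1,\dots,\xi_{n'}$ be copies of $\xi$, and let all these variables be independent. Then with probability at least $1-c_7/T$ the following statements hold for all $f\in Lip(1)$ on $[0,T]^d$.*

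*a) We have $\sum_i|f(X_i)|\le c_7\big(\int|f|\,dx+T^d\big)$.*

*b) If $\int|f|\,dx\le\eta KT^d$, there is $\tilde f\in Lip(1)$ such that $\tilde f=f$ on the boundary of $[0,T]^d$, each value $\tilde f(x)$ lies between $f(x)$ and some number in $[-K,K]$, and*

$$\sum_i\xi_i\big(\tilde f(X_i)-f(X_i)\big)\ge\eta T^d.$$

Part b) says that a function which is small compared with $K$ cannot be nearly maximally correlated with the noise.

# 4 Proofs

The letter $c$ denotes positive constants which may change from line to line. We use the following standard facts.

- The Efron–Stein inequality (Györfi et al. (2002), Theorem A.3). The variance of a function of independent variables is at most half the sum of the expected squared changes caused by resampling one variable.
- The Poincaré inequality for a Poisson process $\omega$ with intensity measure $\nu$, namely $\mathbf{Var}\,F(\omega)\le\int\mathbf E|F(\omega\cup\{u\})-F(\omega)|^2\nu(du)$, and the Mecke formula $\mathbf E\sum_{u\in\omega}F(u,\omega\setminus\{u\})=\int\mathbf EF(u,\omega)\nu(du)$ for $F\ge0$ (Last and Penrose (2017), Chapters 18 and 4).
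- Kantorovich–Rubinstein duality (Villani (2003), Theorem 1.14). For a finitely supported signed measure $\zeta$ of total mass zero, $\max_{f\in Lip(1)}\int f\,d\zeta$ is the least cost of transporting its positive part to its negative part, with the distance as cost.

The first lemma is the usual dyadic bound, which goes back to Dudley (1969).

**Lemma 1** *Let $Q$ be a cube of side $\ell$ and let $x_0\in Q$. Let $(x_i,y_i)$ be either a Poisson process on $Q\times\mathbb R$ with finite intensity measure $\nu$, or a finite independent sample whose distributions add up to $\nu$. Put $\sigma^2=\int y^2d\nu$. Let $N\ge1$, and assume that $\nu$ has total mass at most $N$ or that the $x_i$ lie in a fixed set of at most $N$ points. Then*

$$\mathbf E\sup_{f\in Lip(1),\,f(x_0)=0}\Big|\sum_iy_if(x_i)-\int yf(x)\,d\nu\Big|\le c_0\,\ell\,\sigma N^{1/2-1/d},$$

*where $c_0$ depends only on $d$.*

**Proof.** Let $\zeta$ be the signed measure $\sum_iy_i\delta_{x_i}$ minus its expectation. For disjoint sets $D_1,\dots,D_k$ we have $\sum_j\mathbf E\zeta(D_j)^2\le\sigma^2$, hence $\mathbf E\sum_j|\zeta(D_j)|\le\sigma\sqrt k$. Under either assumption on $N$, the Cauchy–Schwarz inequality bounds the expected total variation of $\zeta$ by $2\sigma\sqrt N$.

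On each dyadic subcube of side $2^{-j}\ell$ let $f_j$ equal the value of $f$ at its center, and put $f_{-1}=0$. Both $|f_j-f_{j-1}|$ and $|f-f_j|$ are at most $\sqrt d\,2^{-j}\ell$. So for any $j_0\ge0$ the expectation in the lemma is at most

$$\sqrt d\,\ell\sigma\Big(\sum_{j=0}^{j_0}2^{j(d/2-1)}+2^{1-j_0}\sqrt N\Big).$$

Take the smallest $j_0$ with $2^{j_0}\ge N^{1/d}$ and use $d\ge3$. $\square$

**Proof of Proposition 1.** The difference between $\mathcal E_n(M)$ and the infimum is at most

$$2\sup_{f\in\mathcal F_M}\Big|\frac1n\sum_i\big(f(X_i)^2-2Y_if(X_i)\big)-\mathbf E\big\{f(X)^2-2Yf(X)\big\}\Big|.$$

Apply Lemma 1 to $f^2-f(0)^2\in Lip(2LM)$ with $y_i=1$, and to $f-f(0)$ with $y_i=Y_i$. The constant $f(0)$ contributes at most $4L\sigma_0n^{-1/2}$ in expectation. This proves the first assertion.

For $p<1$ the function $f(x)=\min_z(m(z)+M\|x-z\|)$ lies in $\mathcal F_M$ and satisfies

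$$0\le m-f\le\sup_{u\ge0}(Hu^p-Mu)\le H^{1/(1-p)}M^{-p/(1-p)}.$$

For $p=1$ and $M\ge H$ take $f=m$. $\square$

The next lemma shows that the plates are rigid. We displace the points in two opposite directions, so that the first order terms cancel. This device is known from statistical mechanics, see Pfister (1981). Related deformations of a random environment are used by Bakhtin and Dow (2024).

**Lemma 2** *Let $P$ be a closed box in $\mathbb R^d$ with nonempty interior and with a vertex $v$. Let $(x_i,Z_i)$ be a Poisson process on $P\times\mathbb R$ with intensity measure $N\,dx\,\mathbf P_Z(dz)$. Put*

$$W(f)=N^{1/d-1}\sum_iZ_i\,(f(x_i)-f(v)),\qquad S=\max_{f\in Lip(1)}W(f).$$

*Then $\sup_{N\ge1}\mathbf ES^2<\infty$. For each $\delta>0$ there is $\kappa>0$ such that, with probability tending to one as $N\to\infty$,*

$$W(f)\le S-\kappa\quad\text{for all }f\in Lip(1)\text{ with }\max_P|f-f(v)|\ge\delta.\tag{5}$$

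**Proof.** We only consider functions with $f(v)=0$. Fix a smooth vector field $J$ with compact support in the interior of $P$, and put

$$\Lambda(f)=-\mathbf E|Z|\int_Pf\operatorname{div}J\,dx,\qquad S(t)=\max_{f\in Lip(1)}\big(W(f)+t\Lambda(f)\big).$$

Adding a point $(x,z)$ changes $S(t)$ by at most $cN^{1/d-1}|z|$. The Poincaré inequality gives

$$\mathbf{Var}\,S(t)\le cN^{2/d-1}\to0.\tag{6}$$

Since $\mathbf ES$ is bounded by Lemma 1, the first assertion follows. By the symmetry of $Z$ we have $\mathbf ES(t)=\mathbf ES(-t)$. We show that for every fixed $t\ne0$

$$\mathbf ES(t)\le\mathbf ES+c_Jt^2+o(1)\qquad(N\to\infty),\tag{7}$$

where $c_J>0$ does not depend on $t$.

Let $\tau=tN^{-1/d}$. Let $S^\tau$ be defined like $S$ after moving each $x_i$ to $x_i+\tau\operatorname{sgn}(Z_i)J(x_i)$. For large $N$ the maps $x\mapsto x\pm\tau J(x)$ are diffeomorphisms of $P$. Hence the moved process is a Poisson process with intensity measure $N(1+\chi(x,z))\,dx\,\mathbf P_Z(dz)$, where uniformly in $x$ and $z$

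$$\chi(x,z)=-\tau\operatorname{sgn}(z)\operatorname{div}J(x)+O(\tau^2).$$

Take independent Poisson processes $\Gamma_0,\Gamma_+,\Gamma_-$ with densities $N(1-\chi^-)$, $N\chi^+$, $N\chi^-$ with respect to $dx\,\mathbf P_Z(dz)$. Then $\Gamma_0\cup\Gamma_+$ is a copy of the moved process, and $\Gamma_0\cup\Gamma_-$ is a copy of the original one. The difference of the corresponding functionals $W(f)$ involves only $\Gamma_+$ and $\Gamma_-$. Its expectation is

$$N^{1/d}\int\!\!\int z\,\chi(x,z)f(x)\,dx\,\mathbf P_Z(dz)=t\Lambda(f)+o(1),$$

uniformly in $f$. For $\Gamma_\pm$ both the total mass and $\sigma^2$ are $O(N|\tau|)$. By Lemma 1, the expected supremum over $f$ of the deviation from this expectation is $O(|\tau|^{1-1/d})$. Therefore

$$\mathbf ES^{\tau}=\mathbf ES(t)+o(1).\tag{8}$$

By duality, $N^{1-1/d}S=\sum w_{x,x'}\|x-x'\|$ for a transport plan $(w_{x,x'})$ from the positive to the negative part of $\sum_iZ_i(\delta_{x_i}-\delta_v)$. The same weights form a transport plan for the moved points, because $J(v)=0$. Thus

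$$N^{1-1/d}S^{\pm\tau}\le\sum w_{x,x'}\,\|x-x'\pm\tau(J(x)+J(x'))\|.$$

For vectors $e\ne0$ and $u$ we have

$$\|e+u\|+\|e-u\|\le2\sqrt{\|e\|^2+\|u\|^2}\le2\|e\|+\|u\|^2/\|e\|.$$

Every transported pair contains some $x_i$, and the total weight at $x_i$ is $|Z_i|$. If $d_i$ is the distance from $x_i$ to the nearest point of $\{v\}\cup\{x_j:j\ne i\}$, we obtain

$$S^\tau+S^{-\tau}-2S\le cN^{1/d-1}\tau^2\sum_i|Z_i|/d_i.$$

A ball of radius $u$ contains a point of the process with probability at most $cNu^d$. Hence the Mecke formula gives

$$\mathbf E\sum_i\frac{|Z_i|}{d_i}\le cN\Big(\int_0^\infty\frac{\min\{1,cNu^d\}}{u^2}\,du+\int_P\frac{dx}{\|x-v\|}\Big)\le cN^{1+1/d}.$$

So $\mathbf E\{S^\tau+S^{-\tau}-2S\}\le ct^2$. Together with (8) for $t$ and $-t$, this proves (7).

Take $t=1/(4c_J)$. By (6) and (7), with probability tending to one,

$$W(f)+t|\Lambda(f)|\le\max\{S(t),S(-t)\}\le S+2c_Jt^2\quad\text{for all }f\in Lip(1).$$

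On this event $|\Lambda(f)|>1$ implies $W(f)\le S-1/(8c_J)$.

The functions in (5) with $f(v)=0$ form a compact set in the supremum norm on $P$. Each of them is nonconstant, so it satisfies $|\Lambda(f)|>1$ for some $J$. This condition is open in $f$, so finitely many vector fields suffice. Let $\kappa$ be the smallest of the corresponding numbers $1/(8c_J)$. $\square$

**Proof of Proposition 2.** We work in $[0,\ell]^d$ with the process $\omega$ described in Section 3.1, and with $\ell e_1$ in place of $e_1$ in the definition of $U$. Let $\nu$ be the intensity measure of $\omega$ and $\sigma^2=\int y^2d\nu$. It suffices to show

$$\mathbf EV-\mathbf EU>C\ell\sigma.\tag{9}$$

Indeed, (4) follows by dividing all lengths by $\ell$, and the values $y$ and the constant $\gamma$ by $s$. Set

$$\gamma_0=\tfrac14e^{-1/4}(1-e^{-1/4})^2,\qquad\gamma=\gamma_0R^{d-1},\qquad\delta=\gamma_0/16.$$

The parameters are chosen in the order $R$, $A$, $N$. The symbols $O$ and $o$ refer to $N\to\infty$ with $R$ and $A$ fixed. In this proof $c$ depends only on $d$. We normalize $f(0)=0$.

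*Step 1. Reduction to plates and sites.* For a pair $(a,a')$, let $\alpha+1/2$ and $\alpha'+1/4$ be the numbers of points with $B=1$ in the two processes attached to $a$ and $a'$. These are independent Poisson variables with means $1/2$ and $1/4$. Put

$$\Psi(f)=\sum_{\text{pairs}}\big(\alpha f(a)+\alpha'f(a')\big).$$

Its distribution depends neither on $A$ nor on $N$. Let $W_j,S_j$ be the quantities of Lemma 2 for the process on $P_j$ and the vertex $v_j$. We claim that

$$\mathbf E\sup_{f\in Lip(1)}\Big|\omega(f)-A\sum_jW_j(f)-\Psi(f)\Big|=o(1).\tag{10}$$

The difference consists of the following terms, listed with bounds for their expected suprema.

- The process of intensity one contributes $O(s+\epsilon)$.
- On the plates, the terms $sf(v_j)\sum Z_i$ contribute $O(sN^{1/2})$, and the variables $B-\epsilon$ contribute $O(N\epsilon)$.
- At the sites, moving all points to the centers of their balls costs $O(N^{-1}(s/\epsilon+1))$.
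- After this move, the variables $sZ$ contribute $O(s\epsilon^{-1/2})$. Replacing $\epsilon$ times the number of points by its mean costs $O(\epsilon^{1/2})$.

All these bounds tend to zero, since $s=O(N^{-2/3})$ and $\epsilon=N^{-7/6}$. This proves (10). For the same reason

$$\sigma^2=\Big(\frac{3R^d}{4\epsilon}+O(N)\Big)\big(s^2\mathbf EZ^2+\epsilon(1-\epsilon)\big)\to\tfrac34R^d.\tag{11}$$

*Step 2. One pair.* Let $w$ be the median of $-\alpha$, $0$ and $\alpha'$. It equals $1/2$ if $\alpha<0<\alpha'$, it equals $-1/4$ if $\alpha'<0<\alpha$, and it vanishes otherwise. Hence

$$\mathbf Ew=\tfrac12e^{-1/2}(1-e^{-1/4})-\tfrac14e^{-1/4}(1-e^{-1/2})=-\gamma_0.\tag{12}$$

This is where skewness is used. For symmetric $\alpha$ and $\alpha'$ the expectation would be zero.

Write $t_j=f(v_j)$. For a pair between $P_j$ and $P_{j+1}$ put

$$\Delta_1=f(a)-t_j,\qquad\Delta_2=f(a')-f(a),\qquad\Delta_3=t_{j+1}-f(a').$$

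Then

$$\begin{aligned}\alpha f(a)+\alpha'f(a')={}&(w+\alpha)\Delta_1+w\Delta_2+(w-\alpha')\Delta_3\\&-w(t_{j+1}-t_j)+\alpha t_j+\alpha't_{j+1}.\end{aligned}\tag{13}$$

Of the three coefficients $w+\alpha$, $w$, $w-\alpha'$, the largest is nonnegative, the middle one is zero and the smallest is nonpositive. Let $G$ be the sum of their absolute values. We have $G\le|\alpha|+|\alpha'|$, so $\mathbf EG\le2$.

*Step 3. Upper bound for $U$.* Call $f\in Lip(1)$ flat if $|f-t_j|\le\delta$ on $P_j$ for every $j$. For flat $f$ all $|\Delta_i|$ are at most $1+\delta$. Each gap contains $R^{d-1}$ pairs, so summing (13) gives

$$\Psi(f)-\gamma f(\ell e_1)\le(1+\delta)\sum_{\text{pairs}}G+F+\gamma\big(t_R-t_0-f(\ell e_1)\big),$$

where

$$F=\sum_{\text{pairs}}\big(-(w+\gamma_0)(t_{j+1}-t_j)+\alpha t_j+\alpha't_{j+1}\big).$$

The distances from $v_0$ to $0$ and from $v_R$ to $\ell e_1$ are at most $c$. Hence the last term of the inequality is at most $cR^{d-1}$.

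The term $F$ is a linear form in the $R+1$ numbers $t_0,t_1-t_0,\dots,t_R-t_{R-1}$, each bounded by $c$ in absolute value. By (12), each coefficient of this form is a sum of at most $R^d$ independent centered variables with bounded variances. Thus $\mathbf E\sup_f|F|\le cR^{1+d/2}\le cR^{d-1/2}$.

Let $\Psi_0\ge0$ be the maximum of $\Psi(f)-\gamma f(\ell e_1)$ over flat functions. We have shown

$$\mathbf E\Psi_0\le(1+\delta)R^d\,\mathbf EG+cR^{d-1/2}.$$

Let $\Psi_1$ be the same maximum over all of $Lip(1)$. It is integrable, and its distribution depends neither on $A$ nor on $N$. Let $\kappa$ be given by Lemma 2, and choose $A$ so large that $\mathbf E(\Psi_1-A\kappa)^+\le1$.

Let $\Omega_N$ be the event that (5) holds on all plates. Then $\mathbf P(\Omega_N)\to1$. On $\Omega_N$ a function which is not flat loses at least $A\kappa$ on some plate. Therefore, for all $f\in Lip(1)$,

$$A\sum_jW_j(f)+\Psi(f)-\gamma f(\ell e_1)\le A\sum_jS_j+\Psi_0+(\Psi_1-A\kappa)^++\Psi_11_{\Omega_N^c}.$$

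With (10) this gives

$$\mathbf EU\le A\sum_j\mathbf ES_j+(1+\delta)R^d\,\mathbf EG+cR^{d-1/2}+1+o(1).\tag{14}$$

*Step 4. Lower bound for $V$.* We construct an admissible function $g$. On the boundary of the cube put $g(x)=x^{(1)}/8$.

Now let $t_j=(4j+1)/8$, and put $g=t_j+\varphi_j$ on $P_j$. On $\Omega_N$ we take for $\varphi_j$ a maximizer of $W_j$ with $\varphi_j(v_j)=0$, and otherwise we take $\varphi_j=0$. In both cases $|\varphi_j|\le\delta$ on $P_j$.

For each pair, give the increments $\Delta_i$ belonging to the largest, middle and smallest coefficient in (13) the values $1-\delta$, $1/2$ and $-(1-\delta)$, respectively. They add up to $1/2=t_{j+1}-t_j$, so this defines $g(a)$ and $g(a')$.

We check the Lipschitz condition on the set where $g$ has been defined. It holds within each plate and within each pair. It holds between a site and its nearest plate, because the values differ by at most $(1-\delta)+\delta$ and the distance is at least one.

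For all other points $x,x'$ it suffices that $\psi(x)=g(x)-x^{(1)}/8$ satisfies

$$|\psi(x)|+|\psi(x')|\le\tfrac78\|x-x'\|.$$

We have $\psi=0$ on the boundary, $|\psi|\le1/4$ on the plates and $|\psi|\le5/4$ at the sites. The case of two boundary points is trivial, and the remaining cases are as follows.

| Positions of $x$ and $x'$ | Distance at least | Left-hand side at most |
|---|---|---|
| a plate, and the boundary or another plate | $1$ | $1/2$ |
| a site, and the boundary or a plate other than the nearest | $2$ | $3/2$ |
| sites of different pairs | $3$ | $5/2$ |

So $g$ extends to a function in $Lip(1)$ on the cube. By (12) and (13),

$$\mathbf E\Psi(g)=(1-\delta)R^d\,\mathbf EG+\gamma_0R^d/2.$$

Moreover $W_j(g)=S_j1_{\Omega_N}$, and $\mathbf ES_j^2$ is bounded. Using (10) we get

$$\mathbf EV\ge A\sum_j\mathbf ES_j+(1-\delta)R^d\,\mathbf EG+\gamma_0R^d/2-o(1).\tag{15}$$

Since $2\delta\,\mathbf EG\le\gamma_0/4$, inequalities (14) and (15) imply

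$$\mathbf EV-\mathbf EU\ge\gamma_0R^d/4-cR^{d-1/2}-1-o(1).$$

By (11), the right-hand side of (9) is at most $cCR^{1+d/2}+o(1)$, and $1+d/2\le d-1/2$. So (9) holds if first $R$ and then $N$ is large enough. Increasing $N$ also ensures $\epsilon<\epsilon_0$. $\square$

**Proof of Proposition 3.** Note that $T\ge1/\eta$.

a) Let $D_0=\sup_{h\in Lip(1)}|\sum_ih(X_i)-n'\mathbf Eh(X_1)|$. Lemma 1 gives $\mathbf ED_0\le cT^d$, and the Efron–Stein inequality gives $\mathbf{Var}\,D_0\le cT^{d+2}$. By Chebyshev's inequality, $D_0\le cT^d$ outside an event of probability at most $cT^{2-d}\le c/T$. Take $h=|f|$ and use that $\pi$ is bounded.

b) Let $\omega_k$ consist of the pairs $(\Theta_k^{-1}(X_i),\xi_i)$ with $X_i$ in cell $k$. For these $i$ put $z_i=\Theta_k(0)$. The points $z_i$ lie in a fixed set of at most $(2T)^d$ points. By Lemma 1 and the choice of $C$, the variable

$$D=\sup_{h\in Lip(1),\,h(0)=0}\Big|\sum_i\xi_ih(z_i)\Big|$$

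satisfies $2\,\mathbf ED\le CT^d\sqrt{n'T^{-d}\,\mathbf E\xi^2}$.

The number of pairs in $\omega_k$ is binomial with parameters $n'$ and $T^{-d}$. As $\eta\to0$ it converges in distribution, with bounded second moments, to a Poisson variable with mean $\lambda$. Given that this number is $r$, the pairs are independent with distribution $\pi(x)\,dx\,\mathbf P_\xi(dy)$, and the conditional means of $|U|$ and $|V|$ are at most $c(1+r)$. Hence $\mathbf E\{V(\omega_k)-U(\omega_k)\}$ converges to the left-hand side of (4). Since (4) is strict, there is $\theta>0$ such that for all sufficiently small $\eta$

$$\mathbf E\Big\{\sum_k\big(V(\omega_k)-U(\omega_k)\big)-2D\Big\}\ge4\theta T^d.$$

Next we choose a new small constant $\delta\in(0,1/2)$, and after that $\eta\le\min\{\delta/2,\theta\}$. Call a cell outer if its distance from the boundary of $[0,T]^d$ is less than $\delta T$. There are at most $4d\delta T^d$ outer cells. Put

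$$\Xi=\sum_k\big(V(\omega_k)-U(\omega_k)\big)-2D-2\sqrt d\sum_{i:\,X_i\text{ in an outer cell}}|\xi_i|.$$

For small $\delta$ we have $\mathbf E\Xi\ge3\theta T^d$. Replacing $(X_i,\xi_i)$ by $(X_i',\xi_i')$ changes $\Xi$ by at most $cT(|\xi_i|+|\xi_i'|)$, so $\mathbf{Var}\,\Xi\le cT^{d+2}$. Thus

$$\Xi\ge2\theta T^d\tag{16}$$

with probability at least $1-c/T$. The rest of the argument is deterministic.

The triangular wave $g_0(x)=\frac18\operatorname{dist}(x^{(1)},2K\mathbb Z)$ satisfies $g_0(\Theta_k(x))=g_0(\Theta_k(0))+x^{(1)}/8$. Let $g_k$ attain the maximum $V(\omega_k)$, and define

$$g(\Theta_k(x))=g_0(\Theta_k(0))+g_k(x).$$

Then $g=g_0$ on the boundaries of all cells. Hence $g\in Lip(1)$ and $|g|\le K/8+1/2\le K\le\delta T/2$.

Let $f$ be as in b). Averaging over a subcube of side $\delta T/(4\sqrt d)$ which contains $x$ gives

$$|f(x)|\le(4\sqrt d/\delta)^d\eta K+\delta T/4\le\delta T/2$$

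if $\eta$ is small. With $z$ ranging over the boundary of $[0,T]^d$, put

$$\overline f(x)=\min_z\big(f(z)+\|x-z\|\big),\qquad\underline f(x)=\max_z\big(f(z)-\|x-z\|\big),$$

and let $\tilde f=\max\{\underline f,\min\{g,\overline f\}\}$. We have $\underline f\le f\le\overline f$, with equality on the boundary. So $\tilde f\in Lip(1)$ agrees with $f$ on the boundary and lies between $f$ and $g$ everywhere. Since $|f|,|g|\le\delta T/2$, it equals $g$ on all cells which are not outer.

Now write

$$\sum_i\xi_i(\tilde f-f)(X_i)=\sum_k\big(\omega_k(\tilde f\circ\Theta_k)-\omega_k(f\circ\Theta_k)\big)+\sum_i\xi_i(\tilde f-f)(z_i).$$

The last sum is at least $-2D$, because $\tilde f-f\in Lip(2)$ vanishes at $0$. The term $\omega_k(\tilde f\circ\Theta_k)$ equals $V(\omega_k)$ unless the cell is outer. For an outer cell it differs from $V(\omega_k)$ by at most $2\sqrt d$ times the sum of the $|\xi_i|$ in the cell. Finally, by the definition of $U$,

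$$\omega_k(f\circ\Theta_k)\le U(\omega_k)+\gamma\iota_k\big(f(k+e_1)-f(k)\big).$$

Consequently

$$\sum_i\xi_i(\tilde f-f)(X_i)\ge\Xi-\gamma\sum_k\iota_k\big(f(k+e_1)-f(k)\big).\tag{17}$$

The last sum telescopes along each run of $K$ equally oriented cells. It is therefore at most $2\sum|f(k)|$, where $k$ now ranges over

$$\{0,K,2K,\dots,T\}\times\{0,\dots,T-1\}^{d-1}.$$

This set has at most $2T^d/K$ points. They are vertices of boxes in $[0,T]^d$ with sides $\delta K,\delta,\dots,\delta$ and disjoint interiors. Averaging over these boxes yields

$$\sum|f(k)|\le\frac1{\delta^dK}\int|f|\,dx+\frac{2T^d}K\sqrt d\,\delta K\le\big(\eta\delta^{-d}+2\sqrt d\,\delta\big)T^d.$$

For small $\delta$ and then small $\eta$ this is at most $\theta T^d/(2\gamma)$. By (16), the right-hand side of (17) is at least $\theta T^d\ge\eta T^d$. $\square$

We now turn to the estimate. Put $c_2=\inf\pi$ and $c_3=\sup\pi$, so that $c_2\le1\le c_3$, and let $h=n^{-1/d}$. In the next two lemmas we assume that (3) holds and that $X$ has a density $\rho$ with $c_2\le\rho\le c_3$. The constants do not depend on $n$, $m$ or $\rho$.

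The first of these lemmas is a crude bound, needed only for large $M$. It has the order of the general fixed design bound of Kur and Rakhlin (2021).

**Lemma 3** *There is $c_8>0$ such that, with probability at least $1-c/n$,*

$$\mathcal E_n(M)\ge c_8\min\{1,Mh\}^2\quad\text{for all }M>0.$$

**Proof.** We may assume that $n$ is large. Choose $y_0\in(0,L]$ with $\mathbf P\{|\xi|\ge y_0\}>0$. Call $i$ good if $|Y_i|\ge y_0$ and if the ball of radius $h$ around $X_i$ lies in $[0,1/2]^d$ and contains no other design point. This has probability bounded away from zero.

Good points are $h$-separated, so changing one observation changes their number by at most a constant. By the Efron–Stein and Chebyshev inequalities, at least a fixed positive fraction of the indices is good, with probability at least $1-c/n$.

Let $i$ be good. If $|\hat Y_i|<y_0$, then $\hat Y_i\ne Y_i$ and $|\hat Y_i|<L$. In this case

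$$|\hat Y_i-\hat Y_j|=M\|X_i-X_j\|\quad\text{for some }j\ne i,\tag{18}$$

since otherwise we could move $\hat Y_i$ towards $Y_i$ and decrease the empirical risk. If (18) holds, then $m_{n,M}$ is linear with slope $\pm M$ on the segment from $X_i$ to $X_j$.

Suppose first that $Mh\le\max\{1,4L\}$. By the above, there is a point within distance $h/4$ of $X_i$ at which

$$|m_{n,M}|\ge\min\{y_0,Mh/8\}\ge c'Mh,$$

where $0<c'\le1/8$ is a constant. On the ball of radius $c'h/2$ around this point we have $|m_{n,M}|\ge c'Mh/2$.

Suppose next that $Mh>\max\{1,4L\}$. Then (18) is impossible, so $|\hat Y_i|\ge y_0$. For $\|x-X_i\|\le h/4$ and $j\ne i$ we have $M(\|x-X_j\|-\|x-X_i\|)\ge2L$. Both extrema in (1) are therefore attained at $i$, and $m_{n,M}(x)=\hat Y_i$.

In either case the balls obtained for different good indices are disjoint subsets of $[0,1/2]^d$, each of $\mu$-measure at least a constant times $1/n$. Summing over them proves the lemma. $\square$

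Let $Q\subseteq[0,1/2]^d$ be a cube with volume $|Q|$, and let $\Phi$ map $[0,T]^d$ onto $Q$ by scaling and translation. We say that $\rho$ *contains the pattern* $(Q,T,K)$ if $\rho\circ\Phi=\pi_{T,K}$. We say that the pattern *fits* $n$ if

$$K\text{ divides }T,\qquad K\le\eta T,\qquad\big|\,n|Q|/T^d-\lambda\,\big|\le\eta/2.$$

The next proof compares the estimate with a local modification of itself, in the manner of Schmidt-Hieber and Zamolodtchikov (2024) and Peng (2026).

**Lemma 4** *There are $c,c_9>0$ such that, if $\rho$ contains a pattern $(Q,T,K)$ which fits $n$, then with probability at least $1-c/T$*

$$\mathcal E_n(M)\ge c_9\,|Q|\,\min\{KMh,1/K\}^2\quad\text{for all }M>0.$$

**Proof.** We have $\mu(Q)=|Q|$. By Chebyshev's inequality, the number $n'$ of design points in $Q$ satisfies $|n'/T^d-\lambda|\le\eta$ with probability at least $1-cT^{-d}$. Condition on the set of indices with $X_i\in Q$. For these indices $Y_i=\xi_i$, and Proposition 3 applies to the points $X_i'=\Phi^{-1}(X_i)$.

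We work on the intersection of the events of Proposition 3 and Lemma 3. Since $T\le cn$, it has probability at least $1-c/T$.

Fix $M$ and put $q=M|Q|^{1/d}/T$. The ratio $q/(Mh)$ is bounded away from zero and infinity. Let $c_*=\min\{L,\eta/(2c_7)\}$. If $qK>c_*$, Lemma 3 bounds $\mathcal E_n(M)$ from below by a constant times $K^{-2}$, which suffices.

So assume $qK\le c_*$. Put

$$f=q^{-1}\,m_{n,M}\circ\Phi\in Lip(1),\qquad I=T^{-d}\int|f|\,dx.$$

Since $m=0$ on $Q$, the Cauchy–Schwarz inequality gives

$$\mathcal E_n(M)\ge c_2|Q|\,(qI)^2.\tag{19}$$

If $I>\eta K$, the assertion follows.

Otherwise take $\tilde f$ from Proposition 3 b), and replace $m_{n,M}$ on $Q$ by $q\tilde f\circ\Phi^{-1}$. The new function is in $Lip(M)$ because the values on the boundary of $Q$ are unchanged. It is bounded by $L$ because $qK\le L$. As $m_{n,M}$ minimizes the empirical risk over the convex set $\mathcal F_M$, we have

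$$\sum_{i:X_i\in Q}\big(\xi_i-qf(X_i')\big)\big(\tilde f(X_i')-f(X_i')\big)\le0.$$

At each point $\tilde f-f=\vartheta(u-f)$ with $\vartheta\in[0,1]$ and $|u|\le K$. Hence $f\cdot(\tilde f-f)\le K|f|$. The two parts of Proposition 3 now give

$$\eta T^d\le qK\sum_{i:X_i\in Q}|f(X_i')|\le c_7\,qK\,(I+1)\,T^d.$$

Since $c_7qK\le\eta/2$, we conclude that $qI\ge\eta/(2c_7K)$. The assertion follows from (19). $\square$

**Proof of Theorem 1.** We place patterns for all sample sizes and all $M$ on disjoint cubes. Such superpositions are the usual way to obtain lower bounds for a single distribution, cf. Chapter 3 in Györfi et al. (2002) and Proposition 1 in Wang (2026).

Put $n_r=(1+\eta/(4\lambda))^r$. Consider all pairs of integers $(r,j)$ with $r\ge r_0$ and $1\le2^j\le n_r^{2/(3d)}$. For each $r$ there are at most $cr$ values of $j$. Choose dyadic cubes $Q_{r,j}\subseteq[0,1/2]^d$ with disjoint interiors and

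$$2^{-d}r^{-3}<|Q_{r,j}|\le r^{-3}.$$

This is possible for large $r_0$. Indeed, the total volume is at most $c\sum_{r\ge r_0}r^{-2}<2^{-d}$. If the cubes are placed in order of nonincreasing size, a free dyadic cube of the required size therefore remains at each step.

Let $T_{r,j}$ be a positive multiple of $2^j$ nearest to $(n_r|Q_{r,j}|/\lambda)^{1/d}$. Define $\rho$ so that it contains all patterns $(Q_{r,j},T_{r,j},2^j)$ and equals one elsewhere. It is a probability density with $c_2\le\rho\le c_3$.

As $r\to\infty$, uniformly in $j$, the number $T_{r,j}$ has order $n_r^{1/d}r^{-3/d}$, and

$$2^j/T_{r,j}\to0,\qquad n_r|Q_{r,j}|/T_{r,j}^d\to\lambda.$$

So for large $n$, and $r$ defined by $n_r\le n<n_{r+1}$, all patterns with index $r$ fit $n$. The conclusion of Lemma 4 holds for all of them simultaneously, outside an event of probability at most $cr^{1+3/d}n_r^{-1/d}\to0$.

Let $M_0\le M\le n^{1/d}$. Choose $K=2^j$ with $K\le(Mh)^{-1/2}<2K$. This $j$ is available for large $n$, because $K\le M_0^{-1/2}n^{1/(2d)}$. Then

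$$\min\{KMh,1/K\}^2\ge Mh/4.$$

For $M>n^{1/d}$ choose $K=1$, so that the minimum is one. Since $r\le c\log n$, the volume $|Q_{r,j}|$ is at least a constant times $(\log n)^{-3}$. This proves the theorem. $\square$

**Proof of Theorem 2.** Take $Q=[0,1/2]^d$ and $K=\lceil(M_nh)^{-1/2}\rceil$, so that $K=O(n^{1/(2d)})$. Let $T$ be a positive multiple of $K$ nearest to $(n|Q|/\lambda)^{1/d}$. Let $\rho_n$ contain the pattern $(Q,T,K)$ and equal one outside $Q$.

For large $n$ the pattern fits $n$, and $T\to\infty$. Since $M_nh\le1$, we have $\min\{KMh,1/K\}^2\ge M_nh/4$ for all $M\ge M_n$. The assertion follows from Lemma 4. $\square$

**Proof of Theorem 3.** Part a) follows by inserting $M_n$ into Proposition 1.

For b) let first $p=1$. A nonconstant continuous $m$ has positive $L_2$ distance from the constants, and every $f\in Lip(M)$ is within $M\sqrt d$ of a constant. So there is $M_0>0$ such that $\mathcal E_n(M)$ is bounded away from zero for all $M\le M_0$. For $M\ge M_0$ apply Theorem 2 with $M_n=M_0$, or Theorem 1.

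Now let $p<1$. In the rest of the proof $\pi$ denotes the usual number. Put

$$\phi_k(x)=\sin(2^k\pi x^{(1)})\,1_{\{x^{(1)}\ge1/2\}},\qquad m=c_{10}\sum_{k\ge2}2^{-kp}\phi_k.$$

Since $\sum_k2^{-kp}\min\{2,2^k\pi u\}\le cu^p$, the function $m$ is $(p,H)$-smooth and satisfies the conditions in (3) if $c_{10}>0$ is small.

By orthogonality, $\int m\phi_k\,dx=c_{10}2^{-kp}/4$. Integration by parts in $x^{(1)}$ gives $|\int f\phi_k\,dx|\le M2^{-k}$ for $f\in Lip(M)$.

Let $M_n$ be as in a), and let $k\ge2$ be the smallest integer with $2^{k(1-p)}\ge8M_n/c_{10}$. For all $M\le M_n$ we obtain

$$\mathcal E_n(M)\ge c_2\Big(\int(m-m_{n,M})\phi_k\,dx\Big)^2\ge c_2\big(c_{10}2^{-kp}/8\big)^2.$$

The right-hand side has order $M_n^{-2p/(1-p)}$, which is the order of $r_n$. For $M\ge M_n$ apply Theorem 2 or Theorem 1, and use $M_nn^{-1/d}=Hr_n$. $\square$

# 5 Conclusion

We have shown that in dimension $d\ge3$ the bound $Mn^{-1/d}$ for Lipschitz least squares estimates cannot be improved without further assumptions on the distribution. This remains true if the response is bounded and independent of the predictor, and the design density is bounded away from zero and infinity. Skewed noise, combined with fine structure in the design, is enough to make the estimate produce a signal of its own.

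For Hölder exponent $p$ the best choice of the Lipschitz constant gives exactly the worst-case rate $n^{-2p/((1+p)d)}$. Faster rates for this estimate must therefore rest on additional conditions, such as symmetry of the noise or regularity of the design density. We do not know whether every asymmetric noise distribution admits a design for which the conclusion of Theorem 1 holds.
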